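\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\fV}{\mathfrak{V}}

\begin{document}

\title{Conditional Probability Matrices and Higher $S^2$-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $d\times\frac{s(s-1)}{2}$ matrices whose $S^2$-rank, computed in a generic basis, is an arbitrary integer $r$. Under two nondegeneracy assumptions we prove that the columns have the form $v_{i,j}=\mu_{i,j}(p_i\pm p_j)+w_{i,j}$, with one sign for the whole matrix, where for each $i$ the vectors $w_{i,j}$ span at most $14r$ dimensions. Conversely, such a decomposition with at most $\rho$ dimensions forces $r\leq 4\rho+2$. The two signs correspond to conditioning on intervals and on pairs. If the dependencies among the columns are invariant under permutations of the indices and the usual rank exceeds $r(2r+1)$, then all the $w_{i,j}$ can be taken in one space of dimension at most $\binom r2$. This threshold is sharp, and the dimension bound is asymptotically sharp. We also prove weaker structure theorems for more general matrices.
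\end{abstract}

\maketitle

\section{Introduction}

For a joint probability matrix, rank one means independence, and a hidden variable with $r$ states that separates the two observed variables forces rank at most $r$ (see \cite{dss}). Staic \cite{cond} found an analogue of the first statement for conditional probabilities. He defined the $S^2$-rank of a matrix whose columns $v_{i,j}$ are indexed by pairs, showed that the matrix with columns $P(Y\mid i<X\leq j)$ has $S^2$-rank $1$, and proved a converse under positivity and nondegeneracy assumptions. The main step of the converse is that $v_{i,j}$ is proportional to a difference $p_i-p_j$.

The $S^2$-rank is defined through the map $det^{S^2}$, constructed in \cite{sta2} for dimension $2$ and in \cite{exist} for all dimensions. In dimension $2$ this map is the relation among the six slopes determined by four points (see \cite{sv}, and compare \cite{martin}). Higher $S^2$-ranks are defined in a remark of \cite{cond}, but to our knowledge no structure theorem was known for them. We prove such theorems for every $r$, with bounds independent of the size of the matrix. The $S^2$-rank is always computed in a generic basis (Remark \ref{basis} explains why).

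Besides differences, sums $p_i+p_j$ also give small $S^2$-rank. They occur when one conditions on the events $X\in\{i,j\}$. Our main result, Theorem \ref{main}, says that under two assumptions these are essentially the only examples: the $S^2$-rank agrees, up to constants, with the distance from one of the two types, measured by the largest rank of the error at a single index. The assumptions are that every set of $2r$ indices supports a nonzero minor of order $r$, and that the columns are nondegenerate in the sense of Definition \ref{nondeg}.

Theorem \ref{uniform} gives precise bounds for matrices with symmetric column dependencies and usual rank greater than $r(2r+1)$, and classifies those of $S^2$-rank $2$. Theorem \ref{ramsey} finds a structured submatrix in every large matrix of bounded $S^2$-rank. Theorem \ref{patch} assumes only that any $50r^2$ columns with a common index are independent, and describes all but a small proportion of the columns by boundedly many sums and differences, modulo subspaces of bounded dimension.

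The common tool is Lemma \ref{border}, an analogue of Kronecker's method of bordering minors. It enlarges a minor by two indices and one coordinate, as is done for one particular matrix in the proof of \cite[Theorem 3.6]{exist}. We also use balance in gain graphs \cite{zas}, and rank counts of the kind familiar from symmetric matroids \cite{sp, kalai, gar}. In that language the two types represent the graphic matroid and the even cycle matroid.

\section{Preliminaries}

\subsection{The $det^{S^2}$ map}
Let $k$ be a field of characteristic $0$ and $V=k^d$. A \emph{matrix} is a family $\fV=(v_{i,j})_{1\leq i<j\leq s}$ of columns in $V$, and we put $v_{j,i}=v_{i,j}$. For a set $S$ of indices, $V_S$ is the span of the $v_{i,j}$ with $i,j\in S$. We write $S+z$ for $S\cup\{z\}$.

Let $A$ be a set of $2q$ indices and $\pi:V\to k^q$ a linear map. By \cite[Theorem 3.6]{exist}, after changing signs of equations and unknowns, $det^{S^2}((\pi v_{i,j})_{i<j\in A})$ is up to sign the determinant of the system
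\begin{equation}\label{stress}
\sum_{j\in A\setminus\{i\}}\sigma_{i,j}\,\pi v_{i,j}=0\qquad(i\in A)
\end{equation}
in the unknowns $\sigma_{i,j}=-\sigma_{j,i}$, with one redundant vector equation removed. (This is the matrix of a frame in the sense of White and Whiteley \cite{ww}.) Transposing, the determinant is nonzero if and only if every $f:A\to k^q$ with
\begin{equation}\label{motion}
(f(i)-f(j))\cdot\pi v_{i,j}=0\qquad(i\neq j\in A)
\end{equation}
is constant. This condition depends neither on the order of $A$ nor on the scaling of the columns.

\subsection{The $S^2$-rank}
\begin{definition}
A set $A$ of $2q$ indices is \emph{nonsingular} if $det^{S^2}((\pi v_{i,j})_{i<j\in A})\neq0$ for some linear map $\pi:V\to k^q$, and \emph{singular} otherwise. The \emph{$S^2$-rank} of a nonzero matrix is the largest $q$ for which there is a nonsingular set of $2q$ indices. The zero matrix has $S^2$-rank $0$.
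\end{definition}

\begin{remark}\label{basis}
In \cite{cond} only coordinate projections $\pi$ are used. Our $S^2$-rank is the largest order of a nonzero minor in that sense after a generic change of basis. Some such convention is needed. If the $v_{i,j}$ are distinct standard basis vectors, then every coordinate $2$-minor has a zero column and vanishes, although every matrix with $s$ indices is a linear image of this one.
\end{remark}

\begin{definition}\label{nondeg}
A matrix is \emph{$m$-nondegenerate} if $v_{i,j}\notin V_S$ whenever $i\in S$, $j\notin S$ and $|S|\leq m$.
\end{definition}

In this case the columns $v_{i,j}$, $j\in T$, are independent modulo $V_S$ whenever $i\in S$, $S\cap T=\emptyset$ and $|S\cup T|\leq m+1$.

For distinct indices $x,y\notin R$, the \emph{book} $(x,y;R)$ is the family of columns $v_{x,y}$, $v_{x,i}$, $v_{y,i}$ with $i\in R$. The elements of $R$ are its \emph{pages}. The next lemma is the classical argument for Desargues' theorem.

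\begin{lemma}\label{desargues}
Suppose that $s\geq4$, that every book with one page is dependent, and that any three columns with a common index are independent. Then there are $p_i\in V$ with $v_{i,j}\in k(p_i-p_j)$ for all $i,j$.
\end{lemma}
\begin{proof}
In each triangle, every column is a combination of the other two with nonzero coefficients. Put $p_1=0$ and $p_2=v_{1,2}$. For $j\geq3$ let $p_j$ be the nonzero multiple of $v_{1,j}$ with $v_{2,j}\in k(p_2-p_j)$. For $i,j\geq3$ the column $v_{i,j}$ lies in $\langle p_i,p_j\rangle\cap\langle p_i-p_2,p_j-p_2\rangle$. This equals $k(p_i-p_j)$, since $p_2,p_i,p_j$ are independent.
\end{proof}

\section{Conditional Probability Matrices}

In this section we describe two families of matrices of small $S^2$-rank, and their perturbations.

\begin{definition}
A \emph{model} is a triple $(W,\varepsilon,p)$ consisting of a subspace $W\subseteq V$, a sign $\varepsilon=\pm1$ and vectors $p_i\in V$. It \emph{fits} the pair $\{i,j\}$ if $v_{i,j}\in k(p_i+\varepsilon p_j)+W$.

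The \emph{local rank} of a matrix $(w_{i,j})$ is $\max_i\dim\langle w_{i,j}:j\neq i\rangle$. We let $\rho(\fV)$ be the least local rank of $(w_{i,j})$ over all decompositions
$$v_{i,j}=\mu_{i,j}(p_i+\varepsilon p_j)+w_{i,j}\qquad(i<j)$$
with $\varepsilon=\pm1$, $p_i\in V$ and $\mu_{i,j}\in k$.
\end{definition}

If a model fits all pairs, then $\rho(\fV)\leq\dim W$.

\begin{example}\label{prob}
Let $X$ and $Y$ be random variables with values in $\{1,\dots,s\}$ and $\{1,\dots,d\}$, and suppose that the events below have positive probability. The distribution of $Y$ given $i<X\leq j$ is proportional to $p_i-p_j$, where $p_i^a=P(Y=a,X\leq i)$. The distribution of $Y$ given $X\in\{i,j\}$ is proportional to $p_i+p_j$, where now $p_i^a=P(Y=a,X=i)$.

Suppose that, in either case, each conditional distribution is mixed with $t$ hidden sources $Q_1,\dots,Q_t$, with weights depending arbitrarily on $(i,j)$. Then a model with $W=\langle Q_1,\dots,Q_t\rangle$ fits all pairs.
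\end{example}

\begin{theorem}\label{upper}
Every matrix $\fV$ has $S^2$-rank at most $4\rho(\fV)+2$. If a model $(W,-1,p)$ fits all pairs, then the $S^2$-rank is at most $\dim W+1$.
\end{theorem}
\begin{proof}
Fix a set $A$ of $2q$ indices, a map $\pi:V\to k^q$, and a decomposition of local rank $\rho=\rho(\fV)$. For fixed $p$ and $w$ the minor is a polynomial in the $\mu_{i,j}$. To prove that it vanishes we may therefore assume that all $\mu_{i,j}\neq0$, and then, by rescaling columns, that $\mu_{i,j}=1$.

Put $P_i=\pi p_i$, and let $F$ be the space of solutions of $(f(i)-f(j))\cdot(P_i+\varepsilon P_j)=0$, modulo constants. We claim that
\begin{equation}\label{corank}
\dim F\geq\binom q2\ \text{ if }\varepsilon=-1,\qquad \dim F\geq\binom{q-1}2\ \text{ if }\varepsilon=1.
\end{equation}
The dimension of a kernel can only increase under specialization, so we may assume that the $P_i$ affinely span $k^q$. Then $f(i)=MP_i$ is nonconstant for every nonzero square matrix $M$. If $\varepsilon=-1$, every skew-symmetric $M$ gives a solution. If $\varepsilon=1$, so does every symmetric $M$ for which $P_i\cdot MP_i$ is independent of $i$. These form a space of dimension at least $\binom{q+1}2-(2q-1)=\binom{q-1}2$.

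The system $(f(i)-f(j))\cdot\pi w_{i,j}=0$ has rank at most $2q\rho$, since it involves at most $\rho$ independent linear forms in each $f(i)$. For $q\geq4\rho+3$ we have $\binom{q-1}2>2q\rho$, so \eqref{motion} has a nonconstant solution.

For the second statement let $q\geq\dim W+2$. Choose a surjection $\tau:k^q\to k^2$ that vanishes on $\pi W$, and a nonzero skew-symmetric $2\times2$ matrix $M$. Then $f(i)=\tau^TM\tau P_i$ solves \eqref{motion}. It is nonconstant unless all $\tau P_i$ are equal, and in that case every $f$ with values in the image of $\tau^T$ is a solution.
\end{proof}

The case $W=0$ of the second statement is \cite[Corollary 4.1]{exist}.

\section{Main Result}

In this section we prove a converse to Theorem \ref{upper} for nondegenerate matrices. We begin with an elementary fact about pencils of linear maps, which is presumably known.

\begin{lemma}\label{pencil}
Let $X_1,\dots,X_{2q}\in V$ be independent, and let $Y_1,\dots,Y_{2q}\in V$. Suppose that for every $h\in k$ the vectors $Y_i-hX_i$ span a space of dimension at least $q$. Then there is $\pi:V\to k^q$ such that the vectors $(\pi X_i,\pi Y_i)$ form a basis of $k^{2q}$.
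\end{lemma}
\begin{proof}
Define $\alpha,\beta:V^*\to k^{2q}$ by $\alpha\varphi=(\varphi(X_i))_i$ and $\beta\varphi=(\varphi(Y_i))_i$. Then $\alpha$ is onto, and each $\beta-h\alpha$ has rank at least $q$. Choose $\varphi_1,\dots,\varphi_l$, with $l$ maximal, such that the $2l$ vectors $\alpha\varphi_c,\beta\varphi_c$ are independent. We must show that $l=q$, so suppose $l<q$. Put $L=\langle\varphi_1,\dots,\varphi_l\rangle$ and $E=\alpha L\oplus\beta L$.

By maximality, whenever $\alpha\varphi\notin E$ we have $\beta\varphi\equiv h(\varphi)\alpha\varphi$ modulo $E$ for some scalar $h(\varphi)$. If $\alpha\varphi$ and $\alpha\psi$ are independent modulo $E$, then $h(\varphi)=h(\varphi+\psi)=h(\psi)$. Since $E$ has codimension at least $2$, it follows that $h$ is constant. Hence $\gamma=\beta-h\alpha$ has its image in $E=\alpha L\oplus\gamma L$.

The rank of $\gamma$ exceeds $l$, and $V^*$ is not a union of two proper subspaces. So there is $\psi$ with $\gamma\psi\notin\gamma L$ and $\alpha\psi\notin E$. After subtracting an element of $L$ from $\psi$ and changing the basis of $L$, we have $\gamma\psi=\alpha\varphi_1$. Choose $\chi$ with $\alpha\chi\notin E+k\alpha\psi$. For $t\neq0$, the span of the images under $\alpha$ and $\beta$ of $\varphi_1+t\chi,\varphi_2,\dots,\varphi_l,\psi$ contains
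$$\alpha\chi,\ \alpha\psi,\ \alpha\varphi_1,\dots,\alpha\varphi_l,\ \gamma\varphi_1+t\gamma\chi,\ \gamma\varphi_2,\dots,\gamma\varphi_l.$$
These $2l+2$ vectors are independent for $t=0$, and hence for some $t\neq0$. This contradicts the maximality of $l$.
\end{proof}

\begin{lemma}\label{border}
Let $q\geq1$ and let $\fV$ be $(2q+1)$-nondegenerate. Let $A$ be a nonsingular set of $2q$ indices, and let $x,y$ be two other indices such that $A+x+y$ is singular. Let $\theta\in V^*$ vanish on $V_A$ but on no column of the book $(x,y;A)$, and write $\hat v=v/\theta(v)$ for these columns. Then there is $h\in k$ such that the vectors
$$Z_i=\hat v_{y,i}-h\hat v_{x,i}-(1-h)\hat v_{x,y}\qquad(i\in A)$$
span a space of dimension at most $q-1$. Consequently:
\begin{enumerate}
\item The book $(x,y;R)$ is dependent for every $R\subseteq A$ with $|R|=q$.
\item Suppose that $U$ is a subspace containing $v_{x,y}$, that $u_i$ ($i\in A$) are independent modulo $U$, and that $\hat v_{x,i}\equiv a_iu_i$ and $\hat v_{y,i}\equiv b_iu_i$ modulo $U$, with $a_i,b_i\neq0$. Then $a_i/b_i$ takes the same value for at least $q+1$ indices $i\in A$.
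\end{enumerate}
\end{lemma}
\begin{proof}
Put $X_i=\hat v_{x,i}-\hat v_{x,y}$ and $Y_i=\hat v_{y,i}-\hat v_{x,y}$, so that $Z_i=Y_i-hX_i$. The $X_i$ are independent by nondegeneracy. Suppose that no $h$ has the stated property. By Lemma \ref{pencil}, for generic $\pi:V\to k^q$ the vectors $(\pi X_i,\pi Y_i)$ form a basis. For generic $\pi$ the minor on $A$ is also nonzero. Fix $\pi$ with both properties.

Let $(f,f_0)$ solve \eqref{motion} on $A+x+y$ for the map $(\pi,\theta):V\to k^q\oplus k$. Since $\theta$ vanishes on $V_A$, the function $f$ is constant on $A$, and we may assume that it is zero there. The remaining equations are
\begin{align*}
f(x)\cdot\pi\hat v_{x,i}+f_0(x)-f_0(i)&=0,\\
f(y)\cdot\pi\hat v_{y,i}+f_0(y)-f_0(i)&=0,\\
(f(x)-f(y))\cdot\pi\hat v_{x,y}+f_0(x)-f_0(y)&=0.
\end{align*}
Subtracting the last two from the first gives $f(x)\cdot\pi X_i=f(y)\cdot\pi Y_i$ for all $i\in A$. Hence $f(x)=f(y)=0$, and then $f_0$ is constant. So $A+x+y$ is nonsingular, a contradiction.

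A form $\theta$ as in the statement exists by nondegeneracy. Any $q$ of the $Z_i$ are dependent, and a relation among them is a nontrivial relation in the corresponding book. This gives (1). In (2) we have $Z_i\equiv(b_i-ha_i)u_i$ modulo $U$, so $b_i\neq ha_i$ for at most $q-1$ indices.
\end{proof}

\begin{theorem}\label{main}
Let $\fV$ have $S^2$-rank $r\geq1$. Assume that
\begin{enumerate}
\item every set of $2r$ indices is nonsingular;
\item $\fV$ is $(2r^2+2)$-nondegenerate.
\end{enumerate}
Then
$$\frac{r-2}{4}\leq\rho(\fV)\leq14r.$$
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{upper}. If $s\leq14r$, the upper bound holds with all $\mu_{i,j}=0$. So assume $s>14r$.

\emph{Step 1: the columns at one index.} Fix an index $o$, and put $u_i=v_{o,i}$ for $i\neq o$. By Lemma \ref{border}(1), every book with $r$ pages is dependent. For $x\neq o$ choose a maximal set $E_x$ such that the book $(o,x;E_x)$ is independent, and let $W_x$ be the span of this book. Then
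$$|E_x|\leq r-1,\qquad\dim W_x\leq2r-1,\qquad u_x\in W_x\subseteq V_{E_x+o+x}.$$
There are nonzero scalars $g_{x,i}$ such that
\begin{equation}\label{g}
v_{x,i}\equiv g_{x,i}u_i\pmod{W_x}\qquad(i\neq o,x).
\end{equation}
Indeed, for $i\in E_x$ both vectors lie in $W_x$, and we take $g_{x,i}=1$. For $i\notin E_x$, maximality gives a nontrivial relation $av_{x,i}+bu_i\in W_x$, and nondegeneracy gives $a,b\neq0$. Put $\gamma_{x,i}=g_{x,i}/g_{i,x}$, so that $\gamma_{x,i}\gamma_{i,x}=1$.

\emph{Step 2: comparing two indices.} Call $x$ and $i$ \emph{linked} if $i\in E_x$ or $x\in E_i$. By averaging, some $y\neq o$ is linked with at most $2r-2$ indices. Let $I'$ consist of the indices other than $o,y$ that are not linked with $y$. For $x\in I'$, let $N_x$ consist of the other elements of $I'$ that are not linked with $x$. We claim that every $A\subseteq N_x$ with $|A|=2r$ contains $r+1$ indices $i$ with the same ratio $\gamma_{x,i}/\gamma_{y,i}$.

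The set $T=\{o\}\cup A\cup\bigcup_{i\in A}E_i$ has at most $2r^2+1$ elements and contains neither $x$ nor $y$. By assumption (2), there is $\theta$ that vanishes on $V_T$ but on no column of the book $(x,y;A)$. For $i\in A$ we have $W_i\subseteq V_T$, so \eqref{g} gives $\theta(v_{x,i})=g_{i,x}\theta(u_x)$, and likewise for $y$. Let $U=V_{T'}$, where $T'=\{o,x,y\}\cup E_x\cup E_y$. Using \eqref{g} again,
$$\hat v_{x,i}\equiv\frac{\gamma_{x,i}}{\theta(u_x)}u_i,\qquad\hat v_{y,i}\equiv\frac{\gamma_{y,i}}{\theta(u_y)}u_i\pmod U.$$
The sets $T'$ and $A$ are disjoint, and $|T'\cup A|\leq4r+1\leq2r^2+3$. So the $u_i$ are independent modulo $U$, and Lemma \ref{border}(2) proves the claim.

It follows that there are $c_x\neq0$ and $F_x\subseteq N_x$, with $|F_x|\leq2r-1$, such that
\begin{equation}\label{c}
\gamma_{x,i}=c_x\gamma_{y,i}\qquad(i\in N_x\setminus F_x).
\end{equation}
If $|N_x|<2r$, take $F_x=N_x$. Otherwise some ratio $c_x$ occurs at least $r+1$ times. If $r$ indices had ratios different from $c_x$, then together with $r$ indices of ratio $c_x$ they would contradict the claim.

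\emph{Step 3: the sign.} Call a pair in $I'$ \emph{bad} if it can be written as $\{x,i\}$ with $i\in E_x\cup F_x$, and \emph{good} otherwise. Put $\varepsilon_x=c_x\gamma_{y,x}$. For a good pair, \eqref{c} holds in both orders, so
\begin{equation}\label{sign}
\gamma_{x,i}=\varepsilon_x\gamma_{y,i}/\gamma_{y,x},\qquad\varepsilon_x\varepsilon_i=1.
\end{equation}
Since $|E_x\cup F_x|\leq3r-2$, every nonempty subset of $I'$ has an element lying in at most $6r-4$ bad pairs of that subset. Let $x_0$ be such an element of $I'$, and let $J$ be the set of indices that form a good pair with $x_0$. Let $K$ be the set of all indices outside $J$. Then
$$|K|\leq1+(2r-1)+(6r-3)=8r-3.$$
Hence $|J|>6r$, and $J$ contains a good pair. By \eqref{sign}, all the $\varepsilon_i$ with $i\in J$ have the same value $\varepsilon$, and $\varepsilon^2=1$.

\emph{Step 4: the decomposition.} Put $p_i=\gamma_{y,i}u_i$ for $i\in J$, and $p_i=0$ for $i\in K$. Note that $k(p_x+\varepsilon p_i)$ does not depend on the order of $x$ and $i$. Write each pair in $J$ as $\{x,i\}$, with $i\in E_x\cup F_x$ if the pair is bad, and set
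$$w_{x,i}=v_{x,i}-\frac{g_{i,x}}{\gamma_{y,x}}(p_x+\varepsilon p_i)=v_{x,i}-g_{i,x}u_x-\varepsilon g_{i,x}\frac{\gamma_{y,i}}{\gamma_{y,x}}u_i.$$
By \eqref{g}, this vector lies in $W_i$ and in $W_x+ku_i$. If the pair is good, the last term is $g_{x,i}u_i$ by \eqref{sign}, so $w_{x,i}\in W_x$. If $i\in E_x$, then $u_i\in W_x$, and again $w_{x,i}\in W_x$. Thus, for fixed $x\in J$, all the $w_{x,i}$ with $i\in J$ lie in $W_x+\langle u_i:i\in F_x\rangle$, which has dimension at most $4r-2$.

For $i\in J$, put $w_{o,i}=0$, and put $w_{x,i}=v_{x,i}-g_{x,i}u_i\in W_x$ for $x\in K\setminus\{o\}$. This is allowed, since $k(p_x+\varepsilon p_i)=ku_i$ for $x\in K$. For pairs inside $K$ put $w_{x,i}=v_{x,i}$. At every index, the partners in $J$ contribute at most $4r-2$ dimensions, and those in $K$ at most $8r-3$. So the local rank is less than $14r$.
\end{proof}

\begin{example}\label{sparse}
Assumption (1) cannot be dropped. Let $G$ be a graph on $s$ vertices with no $4$-cycle and at least $cs^{3/2}$ edges, where $c>0$ is a constant \cite{ers}. Put $v_{i,j}=e_i-e_j+w_{i,j}$, where $w_{i,j}=0$ for nonedges, and the $e_i$ together with the remaining $w_{i,j}$ form a basis. This matrix is $m$-nondegenerate for all $m$.

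Any $2q$ vertices span $O(q^{3/2})$ edges, and each edge imposes one condition on the space $F$ in \eqref{corank}. So the $S^2$-rank is bounded by an absolute constant. However, the usual rank is at least $cs^{3/2}$ and at most $s(\rho(\fV)+1)$, so $\rho(\fV)$ is unbounded.
\end{example}

\section{Uniform Matrices}

A matrix is \emph{uniform} if the rank of each set of columns is invariant under permutations of the indices. For example, if $v(x,y)$ is a vector valued polynomial or real analytic map on an affine space, with $v(y,x)=\pm v(x,y)$, then $v_{i,j}=v(x_i,x_j)$ is uniform for generic points $x_i$. In this section we recover the space $W$ of hidden sources for uniform matrices of large rank. The following lemma will also be used in the next section.

\begin{lemma}\label{blocks}
Let $n\geq2$, and let the indices be divided into one or two parts, each with at least $2n+3$ elements. Call a set with exactly $n$ elements in each part a \emph{block}, and let $b$ be the size of a block. Suppose that $\fV$ is $m$-nondegenerate, where $m\geq2b+2$, and that
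\begin{equation}\label{growth}
\dim V_{S+z}=\dim V_S+1\quad\text{whenever $S$ contains a block, $z\notin S$ and $|S|\leq m$.}
\end{equation}
Then $W=V_B\cap V_{B'}$ is the same for all disjoint blocks $B,B'$, and any three columns with a common index are independent modulo $W$. The number $D=\dim V_B/W$ is independent of $B$, and one of the following holds (bars denote classes modulo $W$).
\begin{enumerate}
\item $D=b-1$, and a model $(W,-1,p)$ fits all pairs.
\item $D=b$. For each $i$, the space $\bar V_{B+i}\cap\bar V_{B'+i}$ is a line $ku_i$, the same for all disjoint blocks $B,B'$ avoiding $i$. Each $\bar v_{i,j}$ is a nonzero multiple of $u_i+g_{i,j}u_j$, where $g_{i,j}g_{j,i}=1$.
\end{enumerate}
In case (2), call a $4$-cycle $(x,i,y,j)$ \emph{balanced} if $g_{x,i}/g_{y,i}=g_{x,j}/g_{y,j}$. Then:
\begin{enumerate}
\item[(a)] A $4$-cycle avoiding a block $B$ is balanced if and only if its four columns are dependent modulo $V_B$.
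\item[(b)] Let $A$ be nonsingular of size $2q$, with $b+2q+1\leq m$, and let $A+x+y$ be singular and disjoint from some block. Then $g_{x,i}/g_{y,i}$ takes the same value for at least $q+1$ indices $i\in A$.
\item[(c)] If all $4$-cycles are balanced, then a model $(W,1,p)$ with $k\bar p_i=ku_i$ fits all pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
By nondegeneracy, \eqref{growth} says that $V_{S+z}=V_S\oplus kv_{i,z}$ for every $i\in S$. Let $|J|\leq2$, and let $B$, $B'$, $J$, $\{z\}$ be pairwise disjoint. For $i\in B$ we have $v_{i,z}\notin V_{B\cup B'\cup J}$, so
\begin{equation}\label{exchange}
V_{(B\cup J)+z}\cap V_{B'\cup J}=V_{B\cup J}\cap V_{B'\cup J}.
\end{equation}
Thus $L_J=V_{B\cup J}\cap V_{B'\cup J}$ does not change when an element of $B$ or $B'$ is replaced by an unused element of the same part. Each part has an unused element, so such replacements connect all choices of $(B,B')$, and $L_J$ depends only on $J$. In particular $W=L_\emptyset$ is well defined and is contained in every $V_B$. Three columns with a common index are independent modulo $V_B$ for a block $B$ avoiding their indices, and hence modulo $W$.

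By \eqref{growth}, applied inside the union of two blocks, $D$ is independent of $B$. Also $\dim\bar V_S=D+|S|-b$ if $S$ contains a block and $|S|\leq m+1$. Since $\bar V_B\oplus\bar V_{B'}\subseteq\bar V_{B\cup B'}$, we get $D\leq b$.

Let $1\leq|T|\leq3$, and choose disjoint blocks $B,B'$ avoiding $T$. Adjoin the elements of $B$ to $T$ one at a time. If $S$ is the current set, the next element brings a column outside $V_{S\cup B'}\supseteq V_S+W$. Therefore
\begin{equation}\label{small}
\dim\bar V_T+b\leq\dim\bar V_{T\cup B}=D+|T|.
\end{equation}
For $|T|=1$ this gives $D\geq b-1$. If $D=b-1$, then \eqref{small} shows that all triangles are dependent modulo $W$, and Lemma \ref{desargues} in $V/W$ gives (1).

Suppose $D=b$. Then $\bar V_B+\bar V_{B'}=\bar V_{B\cup B'}$, so $\bar V_{B\cup J}+\bar V_{B'\cup J}=\bar V_{B\cup B'\cup J}$ by \eqref{growth}. Counting dimensions gives $\dim\bar L_J=|J|$. Let $u_i$ span $\bar L_{\{i\}}$. By \eqref{exchange}, $u_i\notin\bar V_B$ for $i\notin B$, so $\bar V_{B+i}=\bar V_B\oplus ku_i$. Hence, modulo $\bar V_B$, the vector $u_i$ is a nonzero multiple of $\bar v_{a,i}$ for any $a\in B$. By nondegeneracy,
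\begin{equation}\label{indep}
\text{the $u_i$, $i\in T$, are independent modulo $\bar V_B$ if $T\cap B=\emptyset$ and $b+|T|\leq m+1$.}
\end{equation}
So $u_i,u_j$ form a basis of $\bar L_{\{i,j\}}$, which contains $\bar v_{i,j}$. Both coefficients of $\bar v_{i,j}$ are nonzero, since $v_{i,j}$ lies in neither $V_{B+i}$ nor $V_{B+j}$ when $B$ avoids $i,j$. This proves (2).

For (a), use \eqref{indep} and eliminate $u_i$ and $u_j$. The four columns are dependent exactly when $g_{y,i}u_x-g_{x,i}u_y$ and $g_{y,j}u_x-g_{x,j}u_y$ are.

For (b), let $B$ be the block, and choose $\theta$ vanishing on $V_{A\cup B}$ but on no column of the book $(x,y;A)$. It vanishes on $W$ and on the $u_i$ with $i\in A$. So the class of $\hat v_{x,i}$ is $(u_x+g_{x,i}u_i)/\theta(u_x)$, and similarly for $y$. By \eqref{indep}, Lemma \ref{border}(2) applies with $U$ the preimage of $\langle u_x,u_y\rangle$.

For (c), fix an index $o$ and rescale the other $u_i$ so that $g_{o,i}=1$. This preserves balance. Then for $x\neq o$, the number $g_{x,i}=c_x$ is independent of $i\neq o,x$. We have $c_xc_i=1$ for all distinct $x,i\neq o$, so the $c_x$ are all $1$ or all $-1$. In the second case, replacing $u_o$ by $-u_o$ makes every $\bar v_{i,j}$ proportional to $u_i-u_j$, contrary to $D=b$. So every $g_{i,j}$ equals $1$.
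\end{proof}

\begin{theorem}\label{uniform}
Let $\fV$ be a uniform matrix of $S^2$-rank $r$ whose usual rank is greater than $r(2r+1)$. Then there are a sign $\varepsilon$, vectors $p_i$, nonzero scalars $\lambda_{i,j}$ and a subspace $W$ such that
$$\lambda_{i,j}v_{i,j}=p_i+\varepsilon p_j+w_{i,j},\qquad w_{i,j}\in W\qquad(i<j),$$
where $(w_{i,j})$ has local rank at most $r-1$, and
$$\dim W\leq\binom r2\ \text{ if }\varepsilon=-1,\qquad\dim W\leq\binom r2-1\ \text{ if }\varepsilon=1.$$
In particular, $\rho(\fV)+1\leq r\leq4\rho(\fV)+2$.
\end{theorem}
\begin{proof}
Let $\delta(n)=\dim V_S$ for $|S|=n$. Suppose that $v_{i,j}\in V_S$ for some $S$ of size $n$, with $i\in S$ and $j\notin S$. By uniformity, $V_{S+z}=V_S$ for every $S$ of size $n$ and every $z$. So all sets of size $n$ have the same span, and this span contains all columns. It follows that $\fV$ is $n$-nondegenerate whenever $\delta(n)$ is less than the usual rank. Since $\delta(2r+1)\leq r(2r+1)$, we get $s\geq2r+2$, and $\fV$ is $(2r+1)$-nondegenerate.

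By Lemma \ref{border}(1) and uniformity, all books with $r$ pages are dependent. If $r=1$, Lemma \ref{desargues} finishes the proof with $W=0$. So assume $r\geq2$.

Let $l$ be the least number of pages in a dependent book, so that $1\leq l\leq r$. Let $|S|\geq r+1$, $x,y\in S$ and $z\notin S$. Consider a book on $x,y$ whose pages are $z$ and $l-1$ elements of $S$. A relation in it must involve the page $z$, and by nondegeneracy it involves both $v_{x,z}$ and $v_{y,z}$. So these columns are proportional modulo $V_S$, and $\dim V_{S+z}\leq\dim V_S+1$. Consequently, any set of at most $3r+2$ indices spans a space of dimension at most
$$\binom{r+1}2+2r+1\leq r(2r+1).$$
Thus $s\geq3r+3$ and $\fV$ is $(3r+2)$-nondegenerate. Lemma \ref{blocks} now applies with one part, $b=r+1$ and $m=3r+2$.

In case (2) of that lemma, (b) with $q=r$ gives one balanced $4$-cycle. By (a) and uniformity all $4$-cycles are balanced, so (c) applies. In both cases a model $(W,\varepsilon,p)$ fits all pairs, and $\dim W\leq\binom{r+1}2-D$. These are the stated bounds. No column lies in $W$, so the $\lambda_{i,j}$ exist.

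It remains to bound the local rank. If $\varepsilon=-1$, translate the $p_i$ so that $p_1=0$. In both cases, change the $p_j$, $j>1$, by elements of $W$ so that $w_{1,j}=0$. Let $x\neq1$, and take a nontrivial relation in a book $(1,x;R)$ with $r$ pages. The nonzero $p_i$ with $i\in R+1+x$ are independent modulo $W$, by nondegeneracy if $\varepsilon=-1$ and by \eqref{indep} if $\varepsilon=1$. Hence the terms of the relation that involve the $p_i$ cancel, leaving $\sum_{i\in R}a_iw_{x,i}=0$. The $a_i$ are not all zero, because the columns of the book that contain the index $1$ are independent. So any $r$ of the $w_{x,i}$ are dependent.
\end{proof}

Together with Theorem \ref{upper}, this settles the first case beyond $S^2$-rank $1$ for uniform matrices of large rank.

\begin{corollary}
A uniform matrix of usual rank greater than $10$ has $S^2$-rank at most $2$ if and only if there are vectors $p_i$ and $w$ such that either $v_{i,j}\in k(p_i-p_j)+kw$ for all pairs, or $v_{i,j}\in k(p_i+p_j)$ for all pairs.
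\end{corollary}

\begin{example}
Let $v_{i,j}=e_i-e_j+w_{i,j}\in k^s\oplus W$, where $\dim W=t\geq1$, the $w_{i,j}\in W$ are generic, and $s>2t^2+1$. This is the generic matrix of interval conditional probabilities with $t$ hidden sources, as in Example \ref{prob}. It is uniform, of usual rank $s-1+t>t(2t+1)$, and its books with $t$ pages are independent. By the first two paragraphs of the last proof, its $S^2$-rank is greater than $t$. By Theorem \ref{upper} it equals $t+1$, so here the $S^2$-rank counts the sources exactly. This matrix also satisfies both assumptions of Theorem \ref{main}.
\end{example}

\begin{example}\label{wedge}
The threshold $r(2r+1)$ is sharp for every $r$. Let $v_{i,j}=x_i\wedge x_j$ for $i<j$, with $s\geq2r+1$ and generic $x_i\in k^{2r+1}$. This matrix is uniform, of usual rank $r(2r+1)$. Any $2r+2$ of the $x_i$ satisfy a relation $\sum a_ix_i=0$ with nonzero coefficients, and $\sigma_{i,j}=a_ia_j$ for $i<j$ solves \eqref{stress}. So the $S^2$-rank is at most $r$.

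The conclusion of Theorem \ref{uniform} would give $\dim V_S\leq|S|-1+\binom r2$ for all $S$, which is false for $|S|=2r+1$. So that conclusion fails, and by the theorem the $S^2$-rank is exactly $r$.
\end{example}

\begin{example}
The bound on $\dim W$ is asymptotically sharp. Let $v_{i,j}=(e_i-e_j,\,x_i\wedge x_j)$ for $i<j$, with generic $x_i\in k^{r-1}$ and $s$ large. This matrix is uniform. If $|A|=2q$ with $q\geq r+1$, and $\pi$ is a map to $k^q$, then the $q+r$ equations
$$\sum_{i\in A}a_i=0,\qquad\sum_{i\in A}a_i\pi(e_i,0)=0,\qquad\sum_{i\in A}a_ix_i=0$$
have a nonzero solution, and $\sigma_{i,j}=a_ia_j$ for $i<j$ is a nonzero solution of \eqref{stress}. So the $S^2$-rank is at most $r$. The usual rank is $s-1+\binom{r-1}2$, so every model that fits all pairs has $\dim W\geq\binom{r-1}2-1$.
\end{example}

\section{General Matrices}

In this section we drop both uniformity and assumption (1) of Theorem \ref{main}. All constants are independent of $d$ and $k$. We use the product Ramsey theorem \cite{grs}: if the subsets of bounded size of a disjoint union $I_1\cup I_2$ are colored with boundedly many colors, and $I_1,I_2$ are large enough, then $I_1$ and $I_2$ have subsets of any prescribed size on which the color of $S$ depends only on $|S\cap I_1|$ and $|S\cap I_2|$.

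Fix $r\geq1$. Call a pair $(J_1,J_2)$ of disjoint sets of indices \emph{tame} if the submatrix on $J_1\cup J_2$, with these two parts, satisfies the hypotheses of Lemma \ref{blocks} for $n=2r$ and $m=8r+2$, and if in case (2) all $4$-cycles are balanced. That lemma then gives a model which fits all pairs in $J_1\cup J_2$, with $\dim W\leq\binom{4r}2<8r^2$.

\begin{lemma}\label{two}
For every $N\geq4r+3$ there is $M$ with the following property. Let $\fV$ have $S^2$-rank at most $r$, and let $I_1,I_2$ be disjoint sets of $M$ indices. Order $I_1\cup I_2$ in any way in which $I_1$ precedes $I_2$. Suppose that within $I_1\cup I_2$ any $50r^2$ columns $v_{i,j}$, with $i$ fixed and all $j$ on the same side of $i$, are independent. Then there is a tame pair of subsets $J_1\subseteq I_1$, $J_2\subseteq I_2$ of size $N$.
\end{lemma}
\begin{proof}
Put $m=8r+2$. Color each set $S$ of at most $m+1$ indices by the ranks of all sets of columns inside $S$, labeled by means of the order, and by whether $S$ is nonsingular. Passing to subsets, which we may take as large as we wish, we assume that the color depends only on $|S\cap I_1|$ and $|S\cap I_2|$. We work inside $I_1\cup I_2$.

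Suppose that $v_{i,j}\in V_S$, with $i\in S$, $j\notin S$ and $|S|\leq m$. Choose a copy $S'$ of $S$ in which $50r^2$ indices $j'$ can take the position of $j$. Then $50r^2$ independent columns $v_{i',j'}$ lie in $V_{S'}$, although $\dim V_{S'}\leq\binom m2\leq45r^2$. So the matrix is $m$-nondegenerate.

Let $q$ be the largest number in $\{1,\dots,r\}$ such that the sets with $q$ indices in each part are nonsingular. It exists because the columns are nonzero. The sets with $q+1$ indices in each part are singular. By Lemma \ref{border}(1), every book $(x,y;R)$ with $x\in I_1$, $y\in I_2$ and $|R|=q$ is dependent.

We check \eqref{growth}, say for $z\in I_1$. The dimensions depend only on the number of indices in each part, so we may assume that at least $r$ elements of $S\cap I_1$ lie on each side of $z$. Let $x\in S\cap I_1$ and $y\in S\cap I_2$. Consider the books on $x,y$ whose pages are chosen among $z$ and the elements of $S\cap I_1$ separated from $x$ by $z$. Whether such a book is dependent depends only on its number of pages. So there is a dependent one, with the least possible number of pages, that has $z$ as a page. It gives a nontrivial relation $av_{x,z}+a'v_{y,z}\in V_S$, and $a,a'\neq0$ by nondegeneracy. As $x$ and $y$ were arbitrary, all the $v_{i,z}$ with $i\in S$ are proportional modulo $V_S$. This proves \eqref{growth}.

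It remains to treat case (2) of Lemma \ref{blocks}. Passing to subsets again, assume that for $x,i\in I_1$ and $y,j\in I_2$ the balance of $(x,i,y,j)$ depends only on whether $x<i$ and whether $y<j$. For each of these four types, choose $x,y$ and a set $A$ with $q$ indices in each part, on the prescribed sides of $x$ and $y$. The $q+1$ indices given by Lemma \ref{blocks}(b) meet both parts, so this type is balanced.

Hence, for $x\in I_1$ and $y\in I_2$, the ratio $g_{x,i}/g_{y,i}$ is the same for all $i\neq x,y$. For a cycle $(x,i,x',j)$ with $x,x'$ in the same part, compare both with some $y\neq i,j$ in the other part. This shows that all $4$-cycles are balanced. Any subsets of size $N$ now form a tame pair.
\end{proof}

\begin{theorem}\label{ramsey}
For all $r,N\geq1$ there is $s_0$ such that every matrix with $s\geq s_0$ and $S^2$-rank at most $r$ has a set $J$ of $N$ indices with one of the following properties.
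\begin{enumerate}
\item A model with $\dim W<8r^2$ fits all pairs in $J$.
\item For every $i\in J$, the columns $v_{i,j}$ with $j\in J$, $j>i$, span fewer than $50r^2$ dimensions.
\item The same holds with $j<i$.
\end{enumerate}
Conversely, each property implies that the submatrix on $J$ has $S^2$-rank less than $50r^2$.
\end{theorem}
\begin{proof}
We may assume $N\geq4r+3$. Color each set of $50r^2+1$ indices according to whether the columns joining its first index to the others are dependent, and whether those joining its last index to the others are dependent. Take a large monochromatic set. If either family is dependent, then (2) or (3) holds. Otherwise Lemma \ref{two}, applied to its first $M$ and last $M$ elements, gives (1).

For the converse in case (1), use Theorem \ref{upper}. In case (2), let $A\subseteq J$ have $2q$ elements with $q\geq50r^2$, and let $i$ be its first index. Some nonzero $f(i)\in k^q$ is orthogonal to all $\pi v_{i,j}$ with $j\in A$. Extending $f$ by zero gives a nonconstant solution of \eqref{motion}. Case (3) is symmetric.
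\end{proof}

The last theorem is an analogue of the decomposition of a matrix of rank $r$ into matrices of rank one.

\begin{theorem}\label{patch}
For every $r\geq1$ and $\eta>0$ there is $C$ with the following property. Let $\fV$ have $S^2$-rank at most $r$, and suppose that any $50r^2$ columns with a common index are independent. Then there are at most $C$ models, each with $\dim W<8r^2$, such that all but at most $\eta s^2$ pairs are fitted by one of them.
\end{theorem}
\begin{proof}
For bounded $s$ we can use one model for each pair. So it is enough to find $\delta=\delta(r,\eta)>0$ such that, for large $s$, every graph $G$ on the indices with at least $\eta s^2$ edges has $\delta s^2/2$ edges fitted by one model. We then apply this repeatedly to the graph of pairs not yet fitted.

Take $N=4r+3$, and $M$ from Lemma \ref{two}. By supersaturation \cite{es}, there is $\delta>0$ such that for large $s$ the graph $G$ contains at least $\delta s^{2M}$ copies of $K_{M,M}$. Each copy contains a tame pair $(J_1,J_2)$ with $|J_1|=|J_2|=N$, and each such pair arises from at most $s^{2M-2N}$ copies. So at least $\delta s^{2N}$ tame pairs are completely joined in $G$. Remove one index from each side. It follows that there are sets $S_1,S_2$ of size $N-1$ such that $(S_1+x,S_2+y)$ is tame for at least $\delta s^2$ ordered edges $(x,y)$ of $G$.

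We show that the models of these tame pairs can be combined. Fix two disjoint blocks $B,B'$ and two further indices $a,a'$ in $S_1\cup S_2$. All the models have the same $W=V_B\cap V_{B'}$, and the same sign $\varepsilon$, since it is determined by $\dim V_B/W$.

If $\varepsilon=-1$, translate and rescale each model so that $\bar p_a=0$ and $\bar p_{a'}=\bar v_{a,a'}$. Then $\bar p_x$ is the common point of the nonparallel lines $k\bar v_{a,x}$ and $\bar v_{a,a'}+k\bar v_{a',x}$. If $\varepsilon=1$, rescale each model so that $\bar p_a$ is a fixed generator of the line $\bar V_{B+a}\cap\bar V_{B'+a}$. Then $\bar p_x$ is the unique vector of $\bar V_{B+x}\cap\bar V_{B'+x}$ with $\bar p_a+\bar p_x\in k\bar v_{a,x}$.

In both cases $\bar p_x$ is determined by $x$ and the fixed data, and $\bar p_y$ is given by the same rule. So one model fits all these edges.
\end{proof}

The exceptional pairs cannot be avoided. If boundedly many such models fit all pairs, then the usual rank is $O(s)$, which fails in Example \ref{sparse}. More than one model may also be needed.

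\begin{example}
Divide the indices into three classes of equal size. Put $v_{i,j}=e_i-2e_j$ if $i$ is in the first class and $j$ is in the second, and $v_{i,j}=e_i-e_j$ otherwise. By rescaling the $e_i$ of one class, the pairs that are not differences can be placed between any two of the classes. So on $2q$ indices we may assume that there are at most $(2q/3)^2$ of them. This is less than $\binom q2$ for $q>9$, and by \eqref{corank} the $S^2$-rank is at most $9$.

Consider the $4$-cycles whose vertices lie in the classes $1,2,3,3$, in this order. The columns of such a cycle are independent, and disjoint cycles have independent spans. A model that fits the four pairs makes the columns dependent modulo $W$, so it fits at most $\dim W$ disjoint cycles of this kind. Hence no single model with bounded $\dim W$ fits all but $o(s^2)$ pairs.
\end{example}

\begin{remark}
The decompositions above are linear algebraic. For a stochastic matrix we do not claim that the $p_i$ and the sources can be chosen nonnegative, which would require inequalities like those in \cite{cond}. We also do not classify uniform matrices of usual rank at most $r(2r+1)$, such as the one in Example \ref{wedge}. It would be interesting to know whether $\rho(\fV)=O(r)$ holds for them as well.
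\end{remark}

\end{document}
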